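# Monte Carlo $TD(\lambda)$ for Markovian Jump Linear Systems: A Step-Size Threshold and Optimal Control without a Stabilizing Initial Gain

Claude

*Autonomous unpublished manuscript*

**Abstract**

Costa and Aya proved that a Monte Carlo $TD(\lambda)$ recursion evaluates a mean square stabilizing gain of a Markovian jump linear system with unknown transition probabilities, provided that $\lambda$ satisfies a fourth moment condition. We improve this result in two ways.

First, every stabilizing gain and every $\lambda\in[0,1]$ determine an exponent $\kappa>1$ such that their recursion, with steps $(t+1)^{-a}$, $0<a\le1$, converges almost surely when $a\kappa>1$. If the stage cost is positive definite and the initial value is positive semi-definite, it is almost surely unbounded when $a\kappa\le1$.

Second, we replace the gain by the greedy one after every update, and cut the sample paths at a finite horizon, using a rule that does not involve the transition probabilities. For positive definite control weights, any $\lambda\in[0,1]$ and Robbins–Monro steps in $(0,1]$, this algorithm, started at zero, converges almost surely to the optimal control whenever the optimal cost is finite. Neither a stabilizing gain nor detectability is required. For steps $(t+1)^{-a}$, $1/2<a<1$, we obtain a rate, and the horizon may grow like a small multiple of $\log t$. A large multiple can cause divergence.

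*Key words:* $TD(\lambda)$ methods, jump systems, optimistic policy iteration, coupled Riccati equations, heavy tails.

## 1 Introduction

We study the discrete-time Markovian jump linear system (MJLS)

$$x(k+1)=A_{\theta(k)}x(k)+B_{\theta(k)}u(k),\qquad x(0)=x_0\in\mathbb R^n,\quad\theta(0)=\theta_0, \tag{1}$$

driven by a Markov chain $\theta(k)$ on $\{1,\dots,N\}$ with transition matrix $\mathcal P=(p_{ij})$. All matrices are real, and $u(k)$ may depend on the states and modes observed up to time $k$. The cost is

$$J_{(x_0,\theta_0)}(u)=E\sum_{k=0}^\infty\Big(\|C_{\theta(k)}x(k)\|^2+\|D_{\theta(k)}u(k)\|^2\Big), \tag{2}$$

with $D_i'D_i>0$ for each $i$. We call the problem *well posed* if the infimum of (2) is finite for every $(x_0,\theta_0)$. It is then solved through the coupled algebraic Riccati equations (CARE) $P=\mathrm{Ric}(\mathcal E(P))$, where $\mathcal E_i(P)=\sum_jp_{ij}P_j$ and

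$$\mathrm{Ric}_i(V)=C_i'C_i+A_i'V_iA_i-A_i'V_iB_i(B_i'V_iB_i+D_i'D_i)^{-1}B_i'V_iA_i. \tag{3}$$

The optimal gain depends on $P$ only through $S=\mathcal E(P)$. Our task is to compute $S$ from sample paths of the chain, when the system matrices are known but $\mathcal P$ is not.

Costa and Aya [4] approached this task by policy iteration, evaluating each gain with a $TD(\lambda)$ recursion. Their main theorem concerns a fixed mean square stabilizing gain, $\lambda\in[0,1)$, and steps satisfying

$$\sum_t\gamma(t)=\infty,\qquad\sum_t\gamma(t)^2<\infty. \tag{4}$$

It states that the recursion converges with probability 1 if $\lambda^2r_\sigma(\mathcal H)<1$, where $\mathcal H$ propagates the fourth moments of the closed loop. Thus $\lambda$ is restricted, and a stabilizing gain must be supplied although $\mathcal P$ is unknown. Moreover, each evaluation uses infinite paths and is run to its limit before the gain is changed.

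We prove two results. Theorem 1 concerns the recursion of [4] itself. It shows that every $\lambda\in[0,1]$ is admissible with suitable steps and, for positive definite stage costs, determines exactly which steps $(t+1)^{-a}$ are suitable. Theorem 2, our main result, concerns a single-loop version with finite paths, in which the gain changes at every iteration and may be destabilizing. Under an explicit rule for the length of the paths, and for every $\lambda\in[0,1]$, this version converges from the initial value zero if and only if the problem is well posed.

Online variants of the method of [4] are studied in [1], [15]. Nguyen et al. [10] proved convergence of general stochastic approximation when the noise has a finite moment of order $q>1$ and $\sum\gamma(t)^q<\infty$, and showed by an example that this step condition is tight. The convergence half of Theorem 1 combines their method with a moment estimate. The divergence half is not an example: it holds for every system with a positive definite stage cost. The exponent involved is the one familiar from Kesten's theory of random matrix products [7], but the tail bound we prove needs no irreducibility, positivity or invertibility of the matrices.

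The algorithm of Theorem 2 is a form of optimistic policy iteration. Tsitsiklis [12] proved convergence of such methods for finite discounted Markovian decision processes. Chen [2] and Liu [9] treated finite shortest path problems in which all policies terminate, or are modified so that they do. For linear quadratic problems without jumps, $\lambda$-policy iteration and ways of avoiding a stabilizing initial gain are discussed in [16], [14]. The closest result we know is due to Du, Meng and Zhang [6]. They proved that a one-step Q-learning recursion, the analogue of $\lambda=0$, converges if and only if the problem is well posed, for independent identically distributed parameters and a nondegenerate cost.

The one-step update is monotone in the iterate, and the proof in [6] rests on this. With multi-step returns that argument is not available, and neither is the contraction common to all policies that is used for finite decision processes. From [12] we take the idea of following the Bellman residual and using that evaluation commutes with the closed loop operator (see also [3]). The additional observation in our proof is that one sequence of positive operators propagates both the residual and the distance from the iterate to a strict subsolution of the Riccati equation, and that only the latter receives a positive input. This makes the residual small relative to the iterate, whether or not the gains are stabilizing.

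Section 2 contains notation and preliminary results. Section 3 describes the algorithms and states the theorems, which are proved in Section 4. Section 5 works out an example, and Section 6 lists what remains open.

## 2 Notation and Preliminary Results

Let $\mathbb H^n$ be the space of $N$-tuples $V=(V_1,\dots,V_N)$ of real $n\times n$ matrices, and $\mathbb S^n$ the subspace of symmetric tuples. We put $\|V\|=\max_i\|V_i\|$, using the spectral norm. Products, transposes, inverses and semi-definite inequalities between tuples are taken componentwise. We write $I$ for an identity matrix or a tuple of them, $\mathcal I$ for the identity operator, and $r_\sigma$ for the spectral radius. A linear operator is *positive* if it preserves the relation $V\ge0$. The symbols $E_i$ and $\Pr_i$ refer to the chain started at $i$.

For a gain $F=(F_1,\dots,F_N)$ set

$$\Gamma=A+BF,\qquad O=C'C+F'D'DF,\qquad g_F=\|\Gamma\|^2,$$

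$$Q_F=\mathcal E(O),\qquad\mathcal G_FV=\mathcal E(\Gamma'V\Gamma),\qquad\mathcal T_F(V)=Q_F+\mathcal G_FV.$$

The operator $\mathcal G_F$ is positive and $\|\mathcal G_F\|\le g_F$. With $\Upsilon(0)=I$ and $\Upsilon(k)=\Gamma_{\theta(k)}\cdots\Gamma_{\theta(1)}$,

$$(\mathcal G_F^kV)_i=E_i\big(\Upsilon(k)'V_{\theta(k)}\Upsilon(k)\big). \tag{5}$$

The feedback $u(k)=F_{\theta(k)}x(k)$ stabilizes (1) in the mean square sense if and only if $r_\sigma(\mathcal G_F)<1$ [5]. We then call $F$ *stabilizing*, and write $S_F=\sum_{k\ge0}\mathcal G_F^kQ_F$ for the fixed point of $\mathcal T_F$. The fourth moment operator of [4] acts on $\mathbb H^{n^2}$ by

$$(\mathcal HV)_j=\sum_ip_{ij}(\Gamma_i\otimes\Gamma_i)V_i(\Gamma_i\otimes\Gamma_i)'.$$

**Definition 1** *For a stabilizing $F$, $\lambda\in[0,1]$ and $q\ge1$, set*

$$\mu(k)=\lambda^k\|\Upsilon(k)\|^2,\qquad\phi_k(q)=\max_iE_i\big(\mu(k)^q\big),\qquad\rho(q)=\lim_{k\to\infty}\phi_k(q)^{1/k},$$

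*with $0^0=1$, and let $\kappa=\sup\{q\ge1:\rho(q)<1\}$.*

Lemmas 1 to 4 below are proved in Section 4.

**Lemma 1** *The limit $\rho(q)$ exists, $1<\kappa\le\infty$, and $\rho(q)<1$ if and only if $q<\kappa$. Moreover $\rho(2)=\lambda^2r_\sigma(\mathcal H)$, and $\rho(2)>1$ implies $\kappa<2$.*

**Lemma 2** *If $\kappa<\infty$, there are $c_0,c_1>0$ such that, for all $z\ge2$ and $c_0\log z\le K\le\infty$,*

$$\max_i{\Pr}_i\Big(\sup_{k\le K}\mu(k)>z\Big)\ge c_1z^{-\kappa}.$$

Next let $H(V)=B'VB+D'D$ and $\mathbb D=\{V\in\mathbb S^n:H(V)>0\}$. This set is open and contains every $V\ge0$. On $\mathbb D$ define the greedy gain and the Bellman operator by

$$\mathcal F(V)=-H(V)^{-1}B'VA,\qquad\mathcal T(V)=\mathcal E(\mathrm{Ric}(V)).$$

Completing the square gives, for every gain $F$,

$$O+\Gamma'V\Gamma=\mathrm{Ric}(V)+(F-\mathcal F(V))'H(V)(F-\mathcal F(V)). \tag{6}$$

Hence $\mathcal T(V)\le\mathcal T_F(V)$, with equality for $F=\mathcal F(V)$, and $\mathcal T$ is nondecreasing on $\mathbb D$. If $F=\mathcal F(V)$ and $V+X\in\mathbb D$, then $H(V+X)(F-\mathcal F(V+X))=B'X\Gamma$. So (6) also gives

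$$\mathcal T(V+X)=\mathcal T(V)+\mathcal G_FX-\mathcal E\big(\Gamma'XB\,H(V+X)^{-1}B'X\Gamma\big). \tag{7}$$

The next lemma is standard dynamic programming.

**Lemma 3** *The sequence $S^l=\mathcal T^l(0)$ is nondecreasing, and it is bounded if and only if the problem is well posed. In that case its limit $S$ satisfies $S=\mathcal T(S)=\mathcal E(P)$, where $P$ is the minimal positive semi-definite solution of the CARE, and the gain $F^\star=\mathcal F(S)$ is optimal. With $\mathcal G_\star=\mathcal G_{F^\star}$ and $Q_\star=Q_{F^\star}$, we have $S=\sum_{k\ge0}\mathcal G_\star^kQ_\star$.*

For a well posed problem we shall consider initial values such that

$$Y(0)\ge0,\qquad\lim_{k\to\infty}\mathcal G_\star^kY(0)=0. \tag{8}$$

**Remark 1** *Condition (8) always holds for $Y(0)=0$. It holds for every $Y(0)\ge0$ when $F^\star$ is stabilizing. By the series in Lemma 3, this is so when $C'C>0$.*

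Since $F^\star$ need not be stabilizing, we work in the subspace provided by the following lemma.

**Lemma 4** *Suppose that the problem is well posed and that (8) holds. There are subspaces $\mathcal N_i\subset\mathbb R^n$ with the following properties, where $\mathbb V=\{V\in\mathbb S^n:V_i\mathcal N_i=0\text{ for all }i\}$ and $\Pi_i$ is the orthogonal projection onto $\mathcal N_i^\perp$.*

*a) $S,Y(0)\in\mathbb V$. If $V\in\mathbb V\cap\mathbb D$, $F=\mathcal F(V)$ and $p_{ij}>0$, then $O_j\mathcal N_i=0$ and $\Gamma_j\mathcal N_i\subset\mathcal N_j$. In particular $Q_F\in\mathbb V$ and $\mathcal G_F\mathbb V\subset\mathbb V$.*

*b) The restriction of $\mathcal G_\star$ to $\mathbb V$ has spectral radius less than 1.*

*c) There are $U\in\mathbb V\cap\mathbb D$ and $\delta>0$ such that $U\le S-2\delta\Pi$ and $\mathcal T(U)\ge U+\delta\Pi$.*

Note that $-\|V\|\Pi\le V\le\|V\|\Pi$ for $V\in\mathbb V$. Finally, we recall three facts about a filtration $\{\Sigma_t\}$. Part a) is the theorem of Robbins and Siegmund [11]. For b) and c) see [13], Sections 12.13 and 12.15. Where needed, integrability is obtained by stopping.

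**Lemma 5** *a) Let $f_t,\alpha_t,\beta_t,\chi_t$ be nonnegative and adapted, with $E(f_{t+1}|\Sigma_t)\le(1+\alpha_t)f_t+\beta_t-\chi_t$. Almost surely on $\{\sum(\alpha_t+\beta_t)<\infty\}$, $f_t$ has a finite limit and $\sum\chi_t<\infty$.*

*b) Let $M_t$ be $\Sigma_{t+1}$-measurable random vectors with $E(M_t|\Sigma_t)=0$. Then $\sum M_t$ converges almost surely on $\{\sum E(\|M_t\|^2|\Sigma_t)<\infty\}$.*

*c) Events $\Omega_t\in\Sigma_{t+1}$ occur infinitely often almost surely on $\{\sum\Pr(\Omega_t|\Sigma_t)=\infty\}$.*

## 3 $TD(\lambda)$ Algorithms

Fix $\lambda\in[0,1]$ and a deterministic $Y(0)$. At iteration $t=0,1,\dots$ we choose a gain $F(t)$, a step $\gamma(t)>0$ and a horizon $K(t)\in\{0,1,\dots,\infty\}$, all measurable with respect to the history $\Sigma_t$. For each $i$ we then draw a path with $K(t)+1$ transitions. It is $\Sigma_{t+1}$-measurable and, given $\Sigma_t$, has the law of the chain started at $i$. The $N$ paths need not be independent of one another. The update is

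$$Y(t+1)=Y(t)+\gamma(t)\Delta(t), \tag{9}$$

$$\Delta_i(t)=\sum_{k=0}^{K(t)}\lambda^k\,\Upsilon(k)'\Big[O_{\theta(k+1)}+\Gamma_{\theta(k+1)}'Y_{\theta(k+1)}(t)\Gamma_{\theta(k+1)}-Y_{\theta(k)}(t)\Big]\Upsilon(k). \tag{10}$$

Here $\theta$ is the path drawn from $i$, and $O,\Gamma,\Upsilon$ are formed with $F(t)$. The recursion of [4] is the case of a fixed stabilizing gain and $K(t)=\infty$. We allow infinite horizons only for a fixed stabilizing gain. In that case $\sum_kE_i\mu(k)<\infty$, so (10) converges absolutely with probability 1.

For finite $K=K(t)$, put $w_k=\lambda^{k-1}-\lambda^k$ for $1\le k\le K$ and $w_{K+1}=\lambda^K$. These weights are nonnegative and sum to 1. Summation by parts gives

$$Y_i(t)+\Delta_i(t)=\sum_{k=0}^K\lambda^k\Upsilon(k)'O_{\theta(k+1)}\Upsilon(k)+\sum_{k=1}^{K+1}w_k\Upsilon(k)'Y_{\theta(k)}(t)\Upsilon(k). \tag{11}$$

So $Y(t)\ge0$ for all $t$ if $Y(0)\ge0$ and all steps are at most 1. Define

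$$\mathcal G_t=\mathcal G_{F(t)},\qquad\mathcal M_t=\sum_{k=0}^K\lambda^k\mathcal G_t^k,\qquad\mathcal J_t=\sum_{k=1}^{K+1}w_k\mathcal G_t^k,\qquad R(t)=\mathcal T_{F(t)}(Y(t))-Y(t).$$

By (5) and the Markov property, $E(\Delta(t)|\Sigma_t)=\mathcal M_tR(t)$. We write $W(t)=\Delta(t)-\mathcal M_tR(t)$ for the noise. The same summation by parts yields

$$\mathcal M_t(\mathcal G_t-\mathcal I)=(\mathcal G_t-\mathcal I)\mathcal M_t=\mathcal J_t-\mathcal I, \tag{12}$$

$$Y(t)+\mathcal M_tR(t)=\sum_{k=1}^{K+1}w_k\mathcal T_{F(t)}^k(Y(t)). \tag{13}$$

For a stabilizing gain, (11), (12) and the formula for the conditional mean extend to $K=\infty$ by passing to the limit. Then $w_k=\lambda^{k-1}-\lambda^k$ for all $k$, and $\sum w_k\le1$.

**Theorem 1** *Let $F(t)=F$ be a fixed stabilizing gain and $\lambda\in[0,1]$.*

*a) Let $K(t)=\infty$ and $Y(0)\in\mathbb H^n$. Suppose that, for some $q\in(1,\kappa)$, almost surely $\sum\gamma(t)=\infty$ and $\sum\gamma(t)^q<\infty$. Then $Y(t)\to S_F$ with probability 1.*

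*b) Let $\kappa<\infty$, $O>0$ and $Y(0)\ge0$. Suppose that almost surely $\gamma(t)\le1$, $\gamma(t)\to0$, $\sum\gamma(t)^\kappa=\infty$, and $2c_0\log(1/\gamma(t))\le K(t)\le\infty$ for all large $t$, with $c_0$ as in Lemma 2. Then $\sup_t\|Y(t)\|=\infty$ with probability 1.*

*In particular, let $O>0$, $Y(0)\ge0$, $K(t)=\infty$ and $\gamma(t)=(t+1)^{-a}$ with $0<a\le1$. Then $Y(t)$ converges almost surely if and only if $a\kappa>1$.*

**Remark 2** *By Lemma 1, the hypothesis $\lambda^2r_\sigma(\mathcal H)<1$ means $\kappa>2$, so the theorem of [4] is the case $q=2$ of part a). Since $\kappa>1$, the steps $1/(t+1)$ work for every $\lambda$ and every stabilizing gain. If $\lambda^2r_\sigma(\mathcal H)>1$, $O>0$ and $Y(0)\ge0$, the steps $(t+1)^{-1/\kappa}$ satisfy (4) and the recursion of [4] diverges.*

To admit every $\lambda$ under (4) alone, the recursion must therefore be changed. We do so by limiting the horizon, which will also allow gains that are not stabilizing. Let $b(t)\ge1$ be a nondecreasing adapted sequence such that, almost surely,

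$$0<\gamma(t)\le1,\qquad\sum_t\frac{\gamma(t)}{b(t)}=\infty,\qquad\sum_t\gamma(t)^2b(t)^6<\infty. \tag{14}$$

For constant $b$, of any size, the two series conditions are just (4). We take the greedy gain and any finite horizon satisfying

$$F(t)=\mathcal F(Y(t)),\qquad\big(1+\|Y(t)\|\big)\sum_{k=1}^{K(t)}\big(\lambda g_{F(t)}\big)^k\le b(t). \tag{15}$$

This rule does not involve $\mathcal P$, and $K(t)=0$ always satisfies it.

**Theorem 2** *Let $\lambda\in[0,1]$ and $Y(0)\ge0$, and suppose that (14) and (15) hold.*

*a) If the problem is well posed and (8) holds, in particular if it is well posed and $Y(0)=0$, then $Y(t)\to S$ and $F(t)\to F^\star$ with probability 1.*

*b) If the problem is not well posed, then $\sup_t\|Y(t)\|=\infty$ with probability 1.*

*c) In case a), let $\gamma(t)=(t+1)^{-a}$ and $b(t)=b_0(t+1)^\epsilon$, where $1/2<a<1$, $b_0\ge1$ and $0\le\epsilon<\min\{1-a,(2a-1)/6\}$. Then, with probability 1,*

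$$\|Y(t)-S\|+\|F(t)-F^\star\|=\mathcal O\big(t^{\epsilon-a/2}\sqrt{\log t}\big).$$

**Remark 3** *In case a), $Y(t)$ and $g_{F(t)}$ converge. So if $b(t)\to\infty$, every fixed horizon is eventually admissible. In case c) with $\epsilon>0$, a positive multiple of $\log t$ is eventually admissible. Section 5 shows that this order cannot be increased in general.*

**Remark 4** *The policy iteration of [4] leads to the maximal solution of the CARE. Theorem 2 gives the minimal one, which is the one that minimizes (2). They coincide when $F^\star$ is stabilizing, since any fixed point $V\ge0$ of $\mathcal T$ satisfies $0\le V-S\le\mathcal G_\star(V-S)$.*

In summary, start from $Y(0)=0$ and repeat the following for $t=0,1,\dots$:

i) compute $F(t)=\mathcal F(Y(t))$ and choose $K(t)$, for instance the largest integer not exceeding $t$ that satisfies (15);

ii) draw $K(t)+1$ transitions from each mode and apply (9), (10).

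If $\mathcal P$ is irreducible, a single observed trajectory supplies all the paths. For each $i$ in turn, wait for a visit to $i$ and record the next $K(t)+1$ transitions. The strong Markov property gives the required conditional law.

## 4 Proofs

We begin with the lemmas of Section 2. In the first two proofs $L=\max\{2,g_F\}$, so that $\mu(k+1)\le L\mu(k)$.

**Proof of Lemma 1.** The Markov property gives $\phi_{k+l}(q)\le\phi_k(q)\phi_l(q)$. Hence $\rho(q)$ exists and equals $\inf_{k\ge1}\phi_k(q)^{1/k}$. In particular, $\rho(q)<1$ if and only if $\phi_k(q)<1$ for some $k$. By (5),

$$\|\mathcal G_F^k\|\le\max_iE_i\|\Upsilon(k)\|^2\le n\|\mathcal G_F^kI\|,$$

so $\rho(1)=\lambda r_\sigma(\mathcal G_F)<1$. Each $\phi_k$ is continuous, and Jensen's inequality gives $\phi_k(q')\le\phi_k(q)^{q'/q}$ for $q'\le q$. Therefore $\{q\ge1:\rho(q)<1\}=[1,\kappa)$ with $\kappa>1$.

Let $\mathcal CV=(\Gamma\otimes\Gamma)'V(\Gamma\otimes\Gamma)$. For the trace inner product, the adjoint of $\mathcal H$ is $\mathcal C\mathcal E$, which has the same spectral radius as $\mathcal E\mathcal C$. Apply the last display to the matrices $\Gamma_j\otimes\Gamma_j$. Since $\|\Upsilon\otimes\Upsilon\|=\|\Upsilon\|^2$, this gives $\rho(2)=\lambda^2r_\sigma(\mathcal H)$. Finally, $\mu(k)\le L^k$ implies $\rho(2)\le L^{2-q}\rho(q)$ for $q<2$. So $\kappa\ge2$ implies $\rho(2)\le1$. ■

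**Proof of Lemma 2.** For $z\ge1$ let $h(z)=\max_i\Pr_i(\sup_k\mu(k)>z)$. When $\mu$ first exceeds $z$, it is at most $Lz$. By the strong Markov property and submultiplicativity of the norm,

$$h(Lzz')\le h(z)h(z'),\qquad z,z'\ge1.$$

Thus $h((Lz)^r)\le h(z)^r$ for every integer $r\ge1$.

Suppose that $h(z)<(Lz)^{-\kappa}$ for some $z$. Then $h(z)(Lz)^q<1$ for some $q>\kappa$, and

$$E_i\sup_k\mu(k)^q\le1+\sum_{r\ge0}(Lz)^{q(r+1)}h(z)^r<\infty.$$

Since $\sum_k\phi_k(1)<\infty$, we have $\mu(k)\to0$ almost surely. Dominated convergence gives $\phi_k(q)\to0$, so $\rho(q)<1$, contradicting $q>\kappa$. Hence $h(z)\ge(Lz)^{-\kappa}$ for all $z\ge1$.

Because $\rho(1)<1$, there are $c>0$ and $\alpha\in(0,1)$ with

$${\Pr}_i\Big(\sup_{k>K}\mu(k)>z\Big)\le\sum_{k>K}\phi_k(1)\le c\alpha^K.$$

If $c_0$ is large enough, this is at most $\frac12(Lz)^{-\kappa}$ whenever $z\ge2$ and $K\ge c_0\log z$. Take $c_1=\frac12L^{-\kappa}$. ■

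**Proof of Lemma 3.** The sequence is nondecreasing because $\mathcal T$ is nondecreasing and $\mathcal T(0)\ge0$. By (6) and backward induction, the optimal cost over $l+1$ stages from $(x,i)$ is $x'\mathrm{Ric}_i(S^l)x$. If the problem is well posed, these costs are bounded, and so is $S^{l+1}=\mathcal E(\mathrm{Ric}(S^l))$.

Conversely, if $S^l$ is bounded, its limit satisfies $S=\mathcal T(S)=\mathcal T_{F^\star}(S)$. Hence $S^l\le\mathcal T_{F^\star}^l(0)\le S$, which proves the series formula. The cost of $F^\star$ from $(x,i)$ is therefore $x'\mathrm{Ric}_i(S)x$. This is the limit of the finite horizon optimal costs, so the problem is well posed and $F^\star$ is optimal. The tuple $P=\mathrm{Ric}(S)$ solves the CARE. Any solution $\tilde P\ge0$ satisfies $\mathcal E(\tilde P)\ge S^l$ for all $l$, and so $\tilde P\ge P$. ■

**Proof of Lemma 4.** By Lemma 3 and (8), $\mathcal G_\star^k(S+Y(0))\to0$. In finite dimension this convergence is geometric. So we may define

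$$Z=\sum_{k\ge0}\mathcal G_\star^k(S+Y(0)),\qquad\mathcal N_i=\ker Z_i.$$

We have $Z\ge Y(0)$, $Z\ge S\ge Q_\star$ and $Z\ge\mathcal G_\star Z$. In particular $S,Y(0)\in\mathbb V$.

Let $x\in\mathcal N_i$ and $p_{ij}>0$. From $Z\ge Q_\star$ and $D_j'D_j>0$ we get $C_jx=0$ and $F_j^\star x=0$. From $Z\ge\mathcal G_\star Z$ we then get $A_jx\in\mathcal N_j$. So $\mathcal F_j(V)x=0$ for every $V\in\mathbb V\cap\mathbb D$, and a) follows.

Every element of $\mathbb V$ lies between $-cZ$ and $cZ$ for some $c$, and $\mathcal G_\star^kZ\to0$. This proves b).

Let $\Xi=\sum_{k\ge0}\mathcal G_\star^k\Pi$, so that $\Xi\ge\Pi$ and $\mathcal G_\star\Xi=\Xi-\Pi$. For small $\delta>0$, the tuple $U=S-2\delta\Xi$ belongs to $\mathbb V\cap\mathbb D$. By (7), $\mathcal T(U)=U+2\delta\Pi+\mathcal O(\delta^2)$. The remainder belongs to $\mathbb V$ by a), so it is at least $-\delta\Pi$ when $\delta$ is small. ■

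**Proof of Theorem 1.** a) We measure the distance to a small ball, following the device of [10]. We give the argument because the steps here may be random and non-monotone.

Equip $\mathbb H^n$ with the Euclidean norm given by $|V|^2=\sum_{k\ge0}\|\mathcal G_F^kV\|_{\rm Frob}^2$. Then $|\mathcal G_F|\le1-\beta$ for some $\beta\in(0,1)$, and hence $|\mathcal J_t|\le1-\beta$. Let $X(t)=Y(t)-S_F$. By (12),

$$X(t+1)=\bar X(t)+\gamma(t)W(t),\qquad\bar X(t)=(1-\gamma(t))X(t)+\gamma(t)\mathcal J_tX(t).$$

By (10), $\|\Delta_i(t)\|\le c(1+|X(t)|)\sum_k\mu(k)$. The $L^q$ norm of $\sum_k\mu(k)$ is at most $\sum_k\phi_k(q)^{1/q}$, which is finite by Lemma 1. Therefore

$$E(|W(t)|^q|\Sigma_t)\le c(1+|X(t)|)^q.$$

Fix $\eta>0$, and allow the constants $c$ to depend on it. Put $d(t)=(|X(t)|-\eta)^+$ and $s(t)=\gamma(t)(\eta+d(t))$. Let $V(t)$ be $\bar X(t)$ minus its projection onto the ball of radius $\eta$ about 0. Then

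$$d(t+1)\le|V(t)+\gamma(t)W(t)|,\qquad E(|\gamma(t)W(t)|^q|\Sigma_t)\le cs(t)^q.$$

We use the standard Euclidean inequality

$$|V+M|^q\le|V|^q+q|V|^{q-2}\langle V,M\rangle+c\big(1_{\{q>2\}}|V|^{q-2}|M|^2+|M|^q\big),$$

in which the linear term is read as zero at $V=0$.

Suppose that $\gamma(t)\le1$, and omit the argument $t$. We have $|\bar X|\le(1-\beta\gamma)|X|$. If $V\ne0$, then $|X|=\eta+d$ and $|V|\le d-\beta s$. So in all cases $|V|^q\le d^q-\beta s|V|^{q-1}$. For $q>2$, Young's inequality gives $cs^2|V|^{q-2}\le\frac\beta2s|V|^{q-1}+c's^q$. Combining these estimates,

$$E(d(t+1)^q|\Sigma_t)\le(1+c\gamma^q)d(t)^q+c\gamma^q-\tfrac{\beta\eta}2\,\gamma\,|V(t)|^{q-1}1_{\{\gamma\le1\}}.$$

For $\gamma>1$ this inequality follows directly from the moment bound on $W(t)$.

By Lemma 5a), almost surely $d(t)$ converges and $\liminf|V(t)|=0$. Since $X(t)$ is bounded and $\gamma(t)\to0$, we have $\bar X(t)-X(t)\to0$. Hence $|V(t)|-d(t)\to0$, and so $d(t)\to0$. Letting $\eta$ decrease to zero along a sequence proves a).

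b) Choose $o>0$ with $O\ge oI$. By (11), $Y(t)\ge0$ for all $t$, and along each of the $N$ paths of iteration $t$,

$$\|Y(t+1)\|\ge o\,\gamma(t)\sup_{k\le K(t)}\mu(k).$$

Fix an integer $z\ge2$. For large $t$ we have $z/\gamma(t)\le\gamma(t)^{-2}$, and so $K(t)\ge c_0\log(z/\gamma(t))$. Lemma 2 then gives

$$\Pr\big(\|Y(t+1)\|>oz\,\big|\,\Sigma_t\big)\ge c_1z^{-\kappa}\gamma(t)^\kappa.$$

By Lemma 5c), almost surely $\|Y(t)\|>oz$ infinitely often. Since $z$ is arbitrary, b) follows.

For the last assertion of the theorem, use a) with $1/a<q<\kappa$ if $a\kappa>1$, and b) otherwise. ■

The proof of Theorem 2 requires four propositions. From now on $Y(0)\ge0$ and (14), (15) are in force. Thus $Y(t)\ge0$ and $R(t)=\mathcal T(Y(t))-Y(t)$. We write $y(t)=1+\|Y(t)\|$. The letter $c$ denotes a deterministic constant, and $\bar c$ a finite constant that may depend on the realization. Neither depends on $t$.

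**Proposition 1** *For all $t$,*

$$g_{F(t)}+\|R(t)\|\le cy(t),\qquad\|(\mathcal M_t-\mathcal I)R(t)\|\le cb(t),$$

$$\|\Delta(t)\|+\|W(t)\|+\|\mathcal J_t-\mathcal I\|\le c\big(y(t)+b(t)\big).$$

*Under the hypotheses of Theorem 2a), almost surely $Y(t),R(t),\Delta(t),W(t)\in\mathbb V$ and $\mathcal G_t\mathbb V\subset\mathbb V$.*

**Proof.** Comparing the greedy gain with the zero gain in (6) gives

$$0\le O+\Gamma'Y(t)\Gamma\le C'C+A'Y(t)A.$$

Since $D'D>0$, it follows that $\|F(t)\|^2\le cy(t)$. So $g_{F(t)}$, $\|R(t)\|$ and the norm of each bracket in (10) are at most $cy(t)$. By (15), both $\|\mathcal M_t-\mathcal I\|$ and $\sum_{k=1}^{K(t)}\lambda^k\|\Upsilon(k)\|^2$ are at most $b(t)/y(t)$. Together with (12), this proves the bounds.

Suppose that $Y(t)\in\mathbb V$. By Lemma 4a), along the path drawn from $i$ we almost surely have $\Upsilon(k)\mathcal N_i\subset\mathcal N_{\theta(k)}$, and the $k$-th bracket in (10) vanishes on $\mathcal N_{\theta(k)}$. Thus $\Delta(t)\in\mathbb V$. The last assertion follows by induction and Lemma 4a). ■

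Theorem 2a) and c) are trivial if $\mathbb V=\{0\}$, so we exclude this case.

**Proposition 2** *Under the hypotheses of Theorem 2a), $y(t)\le\bar c\,b(t)$ for all $t$, with probability 1.*

**Proof.** By Lemma 4b), the formula $v(V)=\sum_{k\ge0}\sum_i\operatorname{tr}(\mathcal G_\star^kV)_i$ defines a nondecreasing linear functional on $\mathbb V$. For $V\ge0$ in $\mathbb V$,

$$\|V\|\le v(V)-v(\mathcal G_\star V)\le v(V)\le c\|V\|.$$

Since $R(t)\le Q_\star+\mathcal G_\star Y(t)-Y(t)$, Proposition 1 gives

$$E\big(v(\Delta(t))|\Sigma_t\big)=v(R(t))+v\big((\mathcal M_t-\mathcal I)R(t)\big)\le cb(t)-\|Y(t)\|.$$

So there is a constant $\ell>0$ such that this conditional mean is nonpositive whenever $v(Y(t))>\ell b(t)$.

Let $f_t=\big((v(Y(t))-\ell b(t))^+\big)^2$. We use that $b$ is nondecreasing, that $((x+h)^+)^2\le(x^++h)^2$, and that $y(t)\le\sqrt{f_t}+(\ell+1)b(t)$. These give

$$E(f_{t+1}|\Sigma_t)\le f_t+c\gamma(t)^2\big(y(t)+b(t)\big)^2\le\big(1+c\gamma(t)^2\big)f_t+c\gamma(t)^2b(t)^2.$$

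By (14) and Lemma 5a), $f_t$ is bounded almost surely. ■

The next proposition is a comparison with value iteration, of the kind used in [12] and [6]. It does not assume that the problem is well posed.

**Proposition 3** *Almost surely on the event that $\sum\gamma(t)W(t)$ converges, for every $l\ge0$ and $\eta>0$ we have $Y(t)\ge S^l-\eta I$ for all large $t$.*

**Proof.** The case $l=0$ is clear. Assume the assertion for $l$, and fix $\eta>0$. By continuity there is $\eta'>0$ such that, for $1\le k\le l$, the tuple $\mathcal T^k(S^l-\eta'I)$ is defined and is at least $S^{l+k}-\eta I$. For $k>l$ we have $\mathcal T^k(Y(t))\ge S^k\ge S^{l+1}$, because $Y(t)\ge0$. So for all large $t$, simultaneously for all $k\ge1$,

$$\mathcal T_{F(t)}^k(Y(t))\ge\mathcal T^k(Y(t))\ge S^{l+1}-\eta I.$$

Let $\xi(t)=\sum_{s\ge t}\gamma(s)W(s)$, which tends to zero, and put $\tilde Y(t)=Y(t)+\xi(t)$. By (13), for large $t$,

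$$\tilde Y(t+1)\ge(1-\gamma(t))\tilde Y(t)+\gamma(t)\big(S^{l+1}-\eta I+\xi(t)\big).$$

Since $\sum\gamma(t)=\infty$, we get $Y(t)\ge S^{l+1}-2\eta I$ for large $t$. ■

We now come to the central step.

**Proposition 4** *Under the hypotheses of Theorem 2a), $\|R(t)\|/y(t)\to0$ with probability 1.*

**Proof.** The operator $\mathcal A_t=(1-\gamma(t))\mathcal I+\gamma(t)\mathcal J_t$ is positive. By (7) and (12),

$$R(t+1)=\mathcal A_tR(t)+\gamma(t)(\mathcal G_t-\mathcal I)W(t)+\varrho(t), \tag{16}$$

where $\varrho(t)$ is the quadratic remainder from (7). It belongs to $\mathbb V$, since all other terms in (16) do. As $H(Y(t+1))\ge D'D$, Propositions 1 and 2 give $\|\varrho(t)\|\le\bar c\,\gamma(t)^2b(t)^3$.

We first absorb the noise into tail sums, a standard device in stochastic approximation [8]. Consider the series

$$\sum\gamma(t)b(t)W(t),\qquad\sum\gamma(t)b(t)(\mathcal G_t-\mathcal I)W(t),\qquad\sum b(t)\varrho(t).$$

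The terms of the first two are martingale differences. Their conditional second moments are at most $\bar c\,\gamma(t)^2b(t)^6$, by Propositions 1 and 2. So all three series converge almost surely, by (14) and Lemma 5b). Fix a realization for which this holds, as well as (14) and the conclusions of the previous propositions.

If $\sum b(s)z_s$ converges and $b$ is positive and nondecreasing, Abel summation shows that $\sum z_s$ converges and that

$$\Big\|b(t)\sum_{s\ge t}z_s\Big\|\le2\sup_{r\ge t}\Big\|\sum_{s\ge r}b(s)z_s\Big\|\longrightarrow0.$$

Hence the tails

$$\xi(t)=\sum_{s\ge t}\gamma(s)W(s),\qquad\zeta(t)=\sum_{s\ge t}\big(\gamma(s)(\mathcal G_s-\mathcal I)W(s)+\varrho(s)\big)$$

exist in $\mathbb V$ and are $o(1/b(t))$. Since $\|\mathcal J_t-\mathcal I\|\le\bar c\,b(t)$,

$$(\mathcal J_t-\mathcal I)\xi(t)\to0,\qquad(\mathcal J_t-\mathcal I)\zeta(t)\to0. \tag{17}$$

Take $U$ and $\delta$ from Lemma 4c), and set

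$$\tilde R(t)=R(t)+\zeta(t),\qquad X(t)=Y(t)-U+\xi(t).$$

By (16),

$$\tilde R(t+1)=\mathcal A_t\tilde R(t)-\gamma(t)(\mathcal J_t-\mathcal I)\zeta(t). \tag{18}$$

To obtain a recursion for $X(t)$, write

$$R(t)=(\mathcal G_t-\mathcal I)(Y(t)-U)+\big(\mathcal T_{F(t)}(U)-U\big).$$

The last term is at least $\mathcal T(U)-U\ge\delta\Pi$. Since $\mathcal M_t-\mathcal I$ is positive, its image under $\mathcal M_t$ is also at least $\delta\Pi$. So (12) gives

$$X(t+1)\ge\mathcal A_tX(t)+\gamma(t)\big(\delta\Pi-(\mathcal J_t-\mathcal I)\xi(t)\big). \tag{19}$$

Proposition 3 and the inequality $U\le S-2\delta\Pi$ show that $X(t)\ge\delta\Pi$ for large $t$. Here we use that $V\ge-\eta I$ implies $V\ge-\eta\Pi$ for $V\in\mathbb V$. Also $\|Y(t+1)\|\le\|Y(t)\|+\|\Delta(t)\|\le\bar c\,b(t)$. So there is a finite $\Lambda\ge\delta$ with $X(t+1)\le\Lambda b(t)\Pi$ for all $t$.

Fix $\eta>0$. By (17), we can choose $t_0$ such that for $t\ge t_0$,

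$$X(t)\ge\delta\Pi,\qquad\|(\mathcal J_t-\mathcal I)\xi(t)\|\le\frac\delta2,\qquad\|(\mathcal J_t-\mathcal I)\zeta(t)\|\le\frac{\eta\delta}4.$$

Choose $\nu(t_0)\ge\eta$ with $\pm\tilde R(t_0)\le\nu(t_0)X(t_0)$, and define

$$\nu(t+1)=\max\Big\{\eta,\ \Big(1-\frac{\delta\gamma(t)}{4\Lambda b(t)}\Big)\nu(t)\Big\}.$$

We claim that $\pm\tilde R(t)\le\nu(t)X(t)$ for all $t\ge t_0$. If this holds at $t$, then (18), (19), the positivity of $\mathcal A_t$ and $\nu(t)\ge\eta$ give

$$\begin{aligned}
\pm\tilde R(t+1)&\le\nu(t)\mathcal A_tX(t)+\tfrac14\gamma(t)\eta\delta\,\Pi\\
&\le\nu(t)\big(X(t+1)-\tfrac14\gamma(t)\delta\,\Pi\big)\\
&\le\nu(t)\Big(1-\frac{\delta\gamma(t)}{4\Lambda b(t)}\Big)X(t+1)\ \le\ \nu(t+1)X(t+1).
\end{aligned}$$

This proves the claim. Since $\sum\gamma(t)/b(t)=\infty$, we have $\nu(t)=\eta$ for all large $t$, and then $\|\tilde R(t)\|\le\eta\|X(t)\|$. As $\xi(t)$ and $\zeta(t)$ tend to zero,

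$$\limsup_{t\to\infty}\frac{\|R(t)\|}{y(t)}\le\eta(1+\|U\|).$$

Since $\eta$ is arbitrary, the result follows. ■

**Proof of Theorem 2.** a) From $\mathcal T(Y(t))\le\mathcal T_{F^\star}(Y(t))=S+\mathcal G_\star(Y(t)-S)$ we obtain

$$(\mathcal I-\mathcal G_\star)(Y(t)-S)\le-R(t)\le\|R(t)\|\,\Pi.$$

On $\mathbb V$ the operator $\mathcal I-\mathcal G_\star$ has the positive inverse $\sum_k\mathcal G_\star^k$. With $\Xi$ as in the proof of Lemma 4, it follows that

$$0\le Y(t)\le S+\|R(t)\|\,\Xi. \tag{20}$$

By Proposition 4, this gives $\|Y(t)\|\le\|S\|+o(1+\|Y(t)\|)$ almost surely. So $Y(t)$ is bounded, and Proposition 4 now gives $R(t)\to0$.

The series $\sum\gamma(t)W(t)$ converges, as shown in the proof of Proposition 4. The upper bound (20) and the lower bound of Proposition 3 therefore give $Y(t)\to S$. By continuity of $\mathcal F$, also $F(t)\to F^\star$.

b) On the event that $Y(t)$ is bounded, $\sum\gamma(t)W(t)$ converges almost surely, by Proposition 1 and Lemma 5b). Proposition 3 then shows that $S^l$ is bounded. By Lemma 3, this event has probability 0 if the problem is not well posed.

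c) The stated choices satisfy (14). Put $e(t)=b(t)\sqrt{\gamma(t)\log t}$ for $t\ge2$. Define $\bar W(0)=0$ and

$$\bar W(t+1)=(1-\gamma(t))\bar W(t)+\gamma(t)W(t)1_{\{\|Y(t)\|\le\|S\|+1\}}.$$

Then $\bar W(t+1)$ is a weighted sum of martingale differences of norm at most $cb(t)$. The weights are $\pi_s=\gamma(s)\prod_{r=s+1}^t(1-\gamma(r))$, $s\le t$, and their sum is at most 1. Each weight is at most $\gamma(t)$, because $\gamma(s)(1-\gamma(s+1))\le\gamma(s+1)$. Hence $\sum_s\pi_s^2\le\gamma(t)$. The Azuma–Hoeffding inequality, applied to each entry, and the Borel–Cantelli lemma give $\bar W(t)=\mathcal O(e(t))$ almost surely. By a), the indicator equals 1 for all large $t$.

By Lemma 4b), there are a norm $|\cdot|$ on $\mathbb V$ and $\alpha<1$ with $|\mathcal G_\star|<\alpha$. By a), for large $t$ we have $|\mathcal G_t|\le\alpha$, and so $|\mathcal J_t|\le\alpha$ and $|\mathcal M_t|\le(1-\alpha)^{-1}$. Since $\mathcal F$ is locally Lipschitz, (6) gives $\mathcal T_{F(t)}(S)-S=\mathcal O(|Y(t)-S|^2)$. Thus, by (12),

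$$\mathcal M_tR(t)=(\mathcal J_t-\mathcal I)(Y(t)-S)+\mathcal O\big(|Y(t)-S|^2\big).$$

Let $z(t)=|Y(t)-S-\bar W(t)|$ and $\beta=(1-\alpha)/2$. For large $t$,

$$z(t+1)\le(1-\gamma(t))z(t)+\gamma(t)(1-\beta)|Y(t)-S|\le(1-\beta\gamma(t))z(t)+\bar c\,\gamma(t)e(t).$$

Because $a<1$, we have $e(t)/e(t+1)=1+o(\gamma(t))$. So for large $t$,

$$\frac{z(t+1)}{e(t+1)}\le\Big(1-\frac{\beta\gamma(t)}2\Big)\frac{z(t)}{e(t)}+2\bar c\,\gamma(t).$$

Hence $z(t)/e(t)$ is bounded. This proves the rate for $Y(t)$. The rate for $F(t)$ follows because $\mathcal F$ is locally Lipschitz. ■

## 5 Numerical Example

The quantities in this section are computed in closed form, without simulation. Consider a scalar plant whose actuator fails in mode 1:

$$A_1=A_2=2,\qquad B_1=0,\quad B_2=1,\qquad C_i=D_i=1,\qquad p_{i1}=\tfrac18,\quad p_{i2}=\tfrac78\quad(i=1,2).$$

The equation $S=\mathcal T(S)$ gives $S_1=S_2=s$ with $s^2-8s-2=0$. Hence

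$$s=4+3\sqrt2\approx8.243,\qquad F_2^\star=-\frac{2s}{1+s}\approx-1.784,\qquad r_\sigma(\mathcal G_\star)\approx0.541.$$

For any stabilizing gain,

$$\rho(q)=\lambda^q\Big(\tfrac18\,4^q+\tfrac78\,|2+F_2|^{2q}\Big).$$

Thus $r_\sigma(\mathcal H)\ge2$, and the theorem of [4] applies to no gain when $\lambda\ge1/\sqrt2$.

Take $\lambda=1$ and $Y(0)=0$. Then $\kappa\le3/2$ for every stabilizing gain, with equality at $F_2=-2$. By Theorem 1, the recursion of [4] converges for every stabilizing gain if $\gamma(t)=1/(t+1)$. It is almost surely unbounded for every stabilizing gain if $\gamma(t)=(t+1)^{-2/3}$, although these steps satisfy (4).

Now use the steps $(t+1)^{-2/3}$ in the algorithm of Theorem 2, with $b(t)=b_0(t+1)^{1/20}$. The first gain is $F(0)=0$, for which $r_\sigma(\mathcal G_{F(0)})=4$ and the untruncated series (10) diverges on every path. Since $g_{F(t)}=4$ for all $t$, rule (15) reads

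$$(1+\|Y(t)\|)\,\frac{4^{K(t)+1}-4}3\le b(t).$$

Theorem 2 gives $\|Y(t)-S\|=\mathcal O(t^{-17/60}\sqrt{\log t})$ almost surely. The largest admissible horizon is asymptotic to $\frac1{20}\log_4t$.

Finally, replace $(A_2,B_2)$ by $(0,0)$, and keep $\lambda$, $Y(0)$ and the steps. The greedy gain is then always zero, it is stabilizing, and $\kappa=3/2$. Both theorems now apply to the same recursion. It converges with the horizons above, and by Theorem 1b) it is almost surely unbounded if $K(t)\ge c\log(t+1)$ for a large enough $c$. So the logarithmic order in Remark 3 cannot be improved in general.

## 6 Conclusion

The fourth moment condition of [4] is the case $q=2$ of a relation between the steps and the exponent $\kappa$. For positive definite stage costs and steps $(t+1)^{-a}$, this relation is necessary as well as sufficient. With the horizon rule (15), the restriction on $\lambda$, the stabilizing initial gain and the inner evaluation loop can all be dropped. Started at zero, the resulting algorithm converges to the optimal control whenever the optimal cost is finite.

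Three questions are not settled here. Theorem 1 does not decide the boundary case $\lambda^2r_\sigma(\mathcal H)=1$ for arbitrary square summable steps. We have not tried to optimize the exponent 6 in (14). We also do not know whether Theorem 2 remains true for a fixed horizon $K\ge1$ that is used regardless of the size of $Y(t)$.
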